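# A BANACH–NEČAS–BABUŠKA THEOREM FOR AFFINE VARIATIONAL INEQUALITIES, WITH AN APPLICATION TO ABNORMAL MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

We study the variational inequality $p\in Ay+\partial\theta(y)$. Here $A$ is a bounded linear operator from a reflexive Banach space into its dual, not assumed monotone, and $\theta$ is any proper lower semicontinuous convex function. We prove that an a priori Lipschitz estimate for the *adjoint* inequality, in which $A^*$ replaces $A$, makes every solution set nonempty and contractible. The inequality and its adjoint are both well posed if and only if one satisfies such an estimate and the other has at most one solution for each right-hand side. Their Lipschitz constants then coincide. In finite dimensions, or for self-adjoint $A$, one estimate alone suffices. Consequently, over any closed convex subset of $R^m$, Robinson's strong regularity is invariant under transposition of the Jacobian. It is also equivalent to the absence of nonzero abnormal multipliers of the variational inequality, when these are defined by the paratingent derivative instead of the coderivative.

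*Key words.* Variational inequalities, adjoint problem, strong regularity, paratingent derivative, coderivative, D-gap function.

## 1. Introduction.

Let $\Omega_1\subset R^n$ be closed, let $\Omega_2\subset R^m$ be closed and convex, and let $F:R^{n+m}\to R^m$ be continuously differentiable. Consider the optimization problem with variational inequality constraints

$$\text{(OPVIC)}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in\Omega_1,\quad 0\in -F(x,y)+N(y,\Omega_2).$$

For a Lipschitz and regular objective, Ye and Ye (1997) obtained at a solution $(\bar x,\bar y)$ a multiplier $\eta$ with

$$\begin{aligned}0&\in\partial_xf(\bar x,\bar y)-\nabla_xF(\bar x,\bar y)^\top\eta+N(\bar x,\Omega_1),\\ 0&\in\partial_yf(\bar x,\bar y)-\nabla_yF(\bar x,\bar y)^\top\eta+D^*N_{\Omega_2}(\bar y,F(\bar x,\bar y))(\eta),\end{aligned}\tag{1}$$

where $D^*N_{\Omega_2}$ is the coderivative of the normal cone map. One of their constraint qualifications is the absence of nonzero abnormal multipliers. It holds in particular when

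$$0\in-\nabla_yF(\bar x,\bar y)^\top\eta+D^*N_{\Omega_2}(\bar y,F(\bar x,\bar y))(\eta)\quad\Longrightarrow\quad\eta=0.\tag{2}$$

They compared (1) with the condition of Shi (1988, 1990), which is built on the paratingent cone. They also compared it with that of Outrata (1994), which assumes strong regularity in the sense of Robinson (1980).

When $\Omega_2=R^m$, condition (2) says that the adjoint equation has only the trivial solution. The Fredholm alternative then gives existence, uniqueness and Lipschitz dependence for the linearized constraint. For linear equations in reflexive spaces this role is played by the Banach–Nečas–Babuška theorem (Nečas 1962, Babuška 1971). We ask how much of this adjoint theory survives for a general convex set.

Several parts of the picture are known. Condition (2) characterizes pseudo-Lipschitz continuity of the solution map of the linearized inequality. This implies strong regularity for polyhedral sets (Dontchev and Rockafellar 1996) and for $C^2$-cone reducible sets (Ma and Sun 2025), but not in general (see Example 4.1). For polyhedral sets, the determinant criterion of Robinson (1992) is visibly invariant under transposition. For general sets there is the primal criterion of Kummer (1991), which rests on invariance of domain and is therefore finite dimensional. In infinite dimensions the classical existence theory, beginning with Lions and Stampacchia (1967), relies on coercivity, monotonicity or compactness.

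We work in a real reflexive Banach space $V$ with a proper lower semicontinuous convex function $\theta$, for instance the indicator of $\Omega_2$. For a bounded linear $A:V\to V^*$ and $p\in V^*$ we consider

$$(\mathrm{VI}_A)\qquad p\in Ay+\partial\theta(y),$$

and we call $(\mathrm{VI}_{A^*})$ the *adjoint inequality*. We say that $(\mathrm{VI}_A)$ satisfies an *a priori estimate* if, for some $c>0$,

$$c\|y-y'\|\le\|p-p'\|$$

whenever $y$ and $y'$ are solutions for $p$ and $p'$. The estimate does not assert that solutions exist. We call $(\mathrm{VI}_A)$ *well posed* if in addition it is solvable for every $p$. Our main results are these.

- An a priori estimate for the adjoint inequality implies that all solution sets of $(\mathrm{VI}_A)$ are nonempty and contractible (Theorem 3.2).
- Both inequalities are well posed if and only if one satisfies an a priori estimate and the other never has two solutions. The best constants are then equal (Theorem 3.3), and other Lipschitz estimates dualize as they do for linear operators (Theorem 3.4).
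- One a priori estimate suffices if $V$ is finite dimensional or $A=A^*$. It also suffices in a Hilbert space if $A-A^*$ is compact or $A$ is a compact perturbation of a coercive operator (Corollary 3.1).
- In finite dimensions, strong regularity is equivalent to (2) with the paratingent derivative $D_*$ in place of $D^*$ (Theorem 4.1).

For $\theta=0$, Theorem 3.3 gives the Banach–Nečas–Babuška theorem, and for coercive $A$ it gives the Lions–Stampacchia theorem. One question remains open here. In infinite dimensions, we do not know in general whether well-posedness of $(\mathrm{VI}_A)$ alone implies that of its adjoint.

The link between the two inequalities is the inclusion $D^*\partial\theta\subset D_*\partial\theta$ in finite dimensions, and its analogue for Fréchet normals in reflexive spaces (Theorem 3.1). Two earlier results are close to it. For functions with Lipschitz gradient, the values of the two derivatives have the same convex hull (Rockafellar and Wets 1998, Theorem 13.52). Under twice epi-differentiability, the coderivative contains the graphical derivative (Rockafellar and Zagrodny 1997). Gfrerer (2024) studies the case in which the graphs of these derivatives are subspaces.

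Our main tool is the D-gap function of Peng (1997) and Yamashita, Taji and Fukushima (1997). Its gradient formula and two-sided bounds are known. So is the fact that its stationary points are solutions under positive definiteness or P-type assumptions; see Facchinei and Pang (2003, §10.3). We use the observation that its gradient is the difference of two right-hand sides of the adjoint inequality. For linear complementarity problems, a related role of the transpose appears in the row and column sufficiency of Cottle, Pang and Venkateswaran (1989).

Section 2 collects the tools. Section 3 develops the adjoint theory. Section 4 applies it to (OPVIC), to lower level problems of bilevel programs and to a gradient method, and closes with examples.

## 2. Preliminaries.

The graph $\mathcal G$ of $\partial\theta$ is a nonempty closed monotone subset of $V\times V^*$, which carries the sum norm. The operator $A^*:V\to V^*$ is given by $\langle A^*y,z\rangle=\langle Az,y\rangle$. We write $S_A(p)$ for the solution set of $(\mathrm{VI}_A)$ and put
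$$P(y,w):=Ay+w.$$
A *chord* is a difference $(\Delta y,\Delta w)$ of two points of $\mathcal G$, called its ends.

DEFINITION 2.1. Let $\bar\omega=(\bar y,\bar w)\in\mathcal G$. The *paratingent derivative* $D_*\partial\theta(\bar\omega)(\eta)$ is the set of all $\zeta$ such that
$$(\omega_k'-\omega_k)/t_k\to(\eta,\zeta)\quad\text{in norm}$$
for some $t_k\downarrow0$ and $\omega_k,\omega_k'\to\bar\omega$ in $\mathcal G$.

A functional $\nu$ is a *Fréchet normal* to $\mathcal G$ at $\bar\omega$ if $\langle\nu,\omega-\bar\omega\rangle\le o(\|\omega-\bar\omega\|)$ on $\mathcal G$. In finite dimensions, the *coderivative* $D^*\partial\theta(\bar\omega)(\eta)$ is the set of all $\zeta$ such that $(\zeta,-\eta)$ is a limit of Fréchet normals at points tending to $\bar\omega$.

DEFINITION 2.2. For $U\subset V\times V^*$ let

$$\kappa(A,U):=\inf\left\{\frac{\|A\Delta y+\Delta w\|}{\|\Delta y\|}:\ (\Delta y,\Delta w)\text{ a chord with ends in }U,\ \Delta y\ne0\right\},$$

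with $\inf\emptyset=\infty$. Put $\kappa(A):=\kappa(A,V\times V^*)$, and let $\kappa(A;\bar\omega)$ be the supremum of $\kappa(A,U)$ over all neighborhoods $U$ of $\bar\omega$.

The a priori estimate means that $\kappa(A)>0$. For $\theta=0$ this number is the inf-sup constant of $A$. Clearly

$$\kappa(A',U)\ge\kappa(A,U)-\|A-A'\|.\tag{3}$$

DEFINITION 2.3. $(\mathrm{VI}_A)$ is *strongly regular* at $\bar\omega=(\bar y,\bar w)\in\mathcal G$ if there are neighborhoods $Y$ of $\bar y$ and $W$ of $P\bar\omega$ such that $p\mapsto S_A(p)\cap Y$ is single-valued and Lipschitz on $W$.

In that case $\kappa(A;\bar\omega)>0$, and $1/\kappa(A;\bar\omega)$ is the local Lipschitz modulus.

We use two standard results.

PROPOSITION 2.1. (a) (Ekeland 1974.) *Let $\Phi$ be continuous and bounded below on a complete metric space $(X,d)$, and let $x_0\in X$. Then some $\bar x$ satisfies $\Phi(\bar x)+d(\bar x,x_0)\le\Phi(x_0)$ and minimizes $\Phi+d(\cdot,\bar x)$.*

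(b) (Zagrodny's mean value inequality; see Mordukhovich 2006, Theorem 3.49.) *If $\varphi$ is Lipschitz on a reflexive space and $\varphi(p+h)-\varphi(p)>r$, then $\varphi$ has at some point a Fréchet subgradient $\eta$ with $\langle\eta,h\rangle>r$.*

We now introduce the D-gap function as a function on $V\times V^*$. Choose an equivalent norm $|\cdot|$ on $V$ that is locally uniformly convex and Fréchet differentiable away from $0$. Every reflexive space has one (Deville, Godefroy and Zizler 1993, Chapter VII), and in a Hilbert space we keep the given norm. Then $j:=\frac12|\cdot|^2$ is continuously differentiable, and $J:=\nabla j$ satisfies $\langle Js,s\rangle=|s|^2$ and $|Js|_*=|s|$.

Fix $a>0$. For $\omega=(y,\xi)\in V\times V^*$ and $i=1,2$, let

$$e_i(\omega):=\min_{z\in V}\{\theta(z)+\langle\xi,y-z\rangle+ia\,j(y-z)\},\qquad\gamma:=e_2-e_1.$$

The minimizer $z_i$ exists and is unique. Put
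$$s_i:=y-z_i,\qquad w_i:=\xi+iaJs_i.$$
The optimality condition says that $(z_i,w_i)\in\mathcal G$. Thus every $\omega$ determines a chord
$$(\Delta z,\Delta w):=(z_2-z_1,\,w_2-w_1).$$

PROPOSITION 2.2. *The function $\gamma$ is continuously differentiable, and*

$$\nabla\gamma(\omega)=(\Delta w,-\Delta z),\tag{4}$$

$$\tfrac a2|s_2|^2\le\gamma(\omega)\le\tfrac a2|s_1|^2,\qquad a|s_1|\le|\Delta w|_*+2a|\Delta z|.\tag{5}$$

*Moreover, there is a constant $C$ such that, for all $\omega$ and with $d:=d(\omega,\mathcal G)$,*

$$\|(z_i,w_i)-\omega\|\le Cd,\qquad d/C\le\sqrt{\gamma(\omega)}\le Cd,\qquad\sqrt{\gamma(\omega)}\le C\|(\Delta z,\Delta w)\|.\tag{6}$$

PROOF. Using $z_2$ as a competitor for $e_1$, and $z_1$ for $e_2$, gives the bounds on $\gamma$ in (5). The last inequality in (5) follows from
$$|\Delta w|_*\ge2a|s_2|-a|s_1|\ge a|s_1|-2a|\Delta z|.$$

Let $(y',w')\in\mathcal G$ and $r:=|y-y'|+|\xi-w'|_*$. By monotonicity,
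$$0\le\langle\xi-w'+iaJs_i,\ y-y'-s_i\rangle\le r^2+(1+ia)r|s_i|-ia|s_i|^2.$$
Hence $|s_i|$ is at most a constant times $d$. Conversely, $d\le\|(z_i,w_i)-\omega\|$, which is at most a constant times $|s_i|$. Together with (5) this proves (6).

Next we show that $z_i$ is continuous. Let $\omega^k\to\omega$, and write $s^k$ and $s$ for the corresponding values of $s_i$. The $s^k$ are bounded, so monotonicity gives $\limsup\langle Js^k-Js,s^k-s\rangle\le0$. This bracket is the sum of the nonnegative terms
$$(|s^k|-|s|)^2,\qquad|s^k||s|-\langle Js^k,s\rangle,\qquad|s^k||s|-\langle Js,s^k\rangle.$$
Thus $|s^k|\to|s|$ and $|s^k+s|\to2|s|$. Local uniform convexity gives $s^k\to s$.

Finally put $m(\omega,z):=\langle\xi,y-z\rangle+ia\,j(y-z)$. If $z_i'$ is the minimizer at $\omega'$, then
$$m(\omega',z_i')-m(\omega,z_i')\le e_i(\omega')-e_i(\omega)\le m(\omega',z_i)-m(\omega,z_i).$$
Since $\nabla_\omega m$ is jointly continuous, $e_i$ has the continuous derivative $(w_i,s_i)$. Subtracting gives (4). □

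The next proposition is the usual pseudo-gradient form of Łojasiewicz's retraction argument.

PROPOSITION 2.3. *Let $\phi:V\to[0,\infty)$ be continuously differentiable, with $\sqrt\phi\le K\|\nabla\phi\|$ on an open set $O$, where $K>0$. Let $O_0$ consist of those $y$ for which the closed ball of radius $3K\sqrt{\phi(y)}$ about $y$ lies in $O$. Then there is a continuous map $\pi:O_0\to O\cap\phi^{-1}(0)$ with*
$$\|\pi(y)-y\|\le3K\sqrt{\phi(y)}.$$

PROOF. On $O_+:=O\cap\{\phi>0\}$ the function $\sigma:=\sqrt\phi$ satisfies $\|\nabla\sigma\|\ge1/(2K)$. A locally Lipschitz partition of unity gives a locally Lipschitz vector field $X$ on $O_+$ with $\|X\|\le1$ and $\langle\nabla\sigma,X\rangle\le-1/(3K)$.

For $y\in O_0\cap O_+$, let $y(t)$, $0\le t<T$, be the maximal integral curve starting at $y$. Then $T-t\le3K\sigma(y(t))$. Hence $\pi(y):=\lim_{t\to T}y(t)$ exists and
$$\|\pi(y)-y(t)\|\le3K\sigma(y(t)).$$
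In particular $\pi(y)\in O$, and maximality forces $\phi(\pi(y))=0$. At zeros of $\phi$ put $\pi(y):=y$. The bound shows that $\pi$ is continuous there.

At any other $y$, choose $t<T$ with $\sigma(y(t))<\varepsilon$. For initial points $y'$ near $y$, the point $y'(t)$ is defined, lies within $\varepsilon$ of $y(t)$, and satisfies $\sigma(y'(t))<\varepsilon$. Therefore $\|\pi(y')-\pi(y)\|\le(6K+1)\varepsilon$. □

## 3. The adjoint inequality.

We begin with a multiplier rule on $\mathcal G$ in which chords take the place of normals.

LEMMA 3.1. *Let $\varphi$ be convex and Lipschitz on $V\times V^*$, with a local minimum relative to $\mathcal G$ at $\bar\omega$. For every $\varepsilon>0$ there are $t\in(0,\varepsilon)$, a point $\omega$, a subgradient $(\alpha,\beta)\in\partial\varphi(\omega)$ and a chord $(\Delta y,\Delta w)$ such that*
$$\|\Delta y/t-\beta\|\le\varepsilon,\qquad\|\Delta w/t+\alpha\|\le\varepsilon.$$
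*The point $\omega$ and both ends of the chord can be taken within $\varepsilon$ of $\bar\omega$.*

PROOF. Let $\ell$ be a Lipschitz constant of $\varphi$. On a small closed ball about $\bar\omega$ we have $\varphi\ge\varphi(\bar\omega)-\ell d$, where $d=d(\cdot,\mathcal G)$. By (6), the function $\Phi_t:=\varphi+\gamma/t$ satisfies on this ball
$$\Phi_t\ge\varphi(\bar\omega)-\ell d+\frac{d^2}{C^2t}\ge\Phi_t(\bar\omega)-\frac{\ell^2C^2t}4.$$
Proposition 2.1(a) gives a point $\omega$ that minimizes $\Phi_t+\varepsilon\|\cdot-\omega\|$ over the ball, with $\|\omega-\bar\omega\|\le\ell^2C^2t/(4\varepsilon)$.

For small $t$ this point is interior to the ball. Hence $\|(\alpha,\beta)+\nabla\gamma(\omega)/t\|\le\varepsilon$ for some $(\alpha,\beta)\in\partial\varphi(\omega)$. Take the chord determined by $\omega$ and use (4). By (6), its ends tend to $\bar\omega$ as $t\downarrow0$. □

THEOREM 3.1. *If $(\zeta,-\eta)$ is a Fréchet normal to $\mathcal G$ at $\bar\omega$, then $\zeta\in D_*\partial\theta(\bar\omega)(\eta)$. In finite dimensions,*
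$$D^*\partial\theta(\bar\omega)(\eta)\subset D_*\partial\theta(\bar\omega)(\eta)\qquad\text{for all }\eta.$$

PROOF. For each $\varepsilon>0$, apply Lemma 3.1 to
$$\varphi(y,w):=-\langle\zeta,y\rangle+\langle w,\eta\rangle+\varepsilon\|(y,w)-\bar\omega\|.$$
This gives $\|\Delta y/t-\eta\|\le2\varepsilon$ and $\|\Delta w/t-\zeta\|\le2\varepsilon$, which proves the first assertion. The second follows because, by a diagonal argument, the relation $\zeta\in D_*\partial\theta(\omega)(\eta)$ is closed in $(\omega,\eta,\zeta)$. □

REMARK 3.1. The inclusion can be strict. For the indicator of $R_+$ and $\bar\omega=0$, the graph of $D_*$ is $\{\eta\zeta\ge0\}$. The graph of $D^*$ consists of the two axes and the nonpositive quadrant.

We now state the two main theorems.

THEOREM 3.2. *Suppose that $\kappa(A^*)>0$. Then every $S_A(p)$ is a retract of $V$, and hence is nonempty and contractible. The Hausdorff distance between $S_A(p)$ and $S_A(p')$ is at most $\|p-p'\|/\kappa(A^*)$.*

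THEOREM 3.3. *The following statements are equivalent.*

(a) *Both $(\mathrm{VI}_A)$ and $(\mathrm{VI}_{A^*})$ are well posed.*

(b) *$\kappa(A^*)>0$, and $(\mathrm{VI}_A)$ has at most one solution for each $p$.*

(c) *$\kappa(A^*)>0$, and $\kappa(A+R)>0$ for some bounded operator $R$ of finite rank.*

*When they hold, $\kappa(A)=\kappa(A^*)$.*

*The same assertions hold locally at any $\bar\omega\in\mathcal G$. In the local version, well-posedness is replaced by strong regularity at $\bar\omega$, $\kappa(\cdot)$ by $\kappa(\cdot\,;\bar\omega)$, and uniqueness by injectivity of $P$ on a neighborhood of $\bar\omega$ in $\mathcal G$.*

Since (a) is symmetric, $A$ and $A^*$ may be interchanged in (b) and (c). The proofs rest on two lemmas. The first produces solutions, and the second connects them.

LEMMA 3.2. *Let $U$ be open and $0<c<\kappa(A^*,U)$. Let $\omega_0=(y_0,w_0)\in\mathcal G$, $p\in V^*$ and $r:=\|P\omega_0-p\|$. Suppose that $U$ contains the closed ball about $\omega_0$ of radius $\bigl(2+(1+\|A\|)/c\bigr)r$. Then this ball contains a point $\hat\omega=(\hat y,\hat w)\in\mathcal G$ with*
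$$P\hat\omega=p,\qquad\|\hat y-y_0\|\le r/c.$$

PROOF. Choose a finite $c_1\le\kappa(A^*,U)$ and $\delta\in(0,1)$ with $c<c_1(1-\delta)$. The formula
$$\rho(y,w):=c\|y\|+\delta\|Ay+w\|$$
defines an equivalent norm on $V\times V^*$. By Proposition 2.1(a), some $\hat\omega\in\mathcal G$ satisfies
$$\|P\hat\omega-p\|+\rho(\hat\omega-\omega_0)\le r$$
and minimizes $\varphi(\omega):=\|P\omega-p\|+\rho(\omega-\hat\omega)$ over $\mathcal G$. Thus $\|\hat y-y_0\|\le r/c$ and $\|P\hat\omega-P\omega_0\|\le2r$, so $\hat\omega$ lies in the stated ball.

Suppose that $P\hat\omega\ne p$. Then every subgradient of $\varphi$ at a point near $\hat\omega$ has the form
$$(A^*\beta+\alpha_0,\ \beta),\qquad\|\beta\|\ge1-\delta,\quad\|\alpha_0\|\le c.$$
For small $\varepsilon$, Lemma 3.1 gives a chord with ends in $U$ such that
$$c_1(1-\delta-\varepsilon)\le c_1\frac{\|\Delta y\|}t\le\frac{\|A^*\Delta y+\Delta w\|}t\le c+(1+\|A\|)\varepsilon.$$
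Letting $\varepsilon\downarrow0$ contradicts the choice of $\delta$. □

LEMMA 3.3. *Let $U$ be an open neighborhood of $\bar\omega\in\mathcal G$ with $\kappa(A^*,U)>0$. There is an open neighborhood $U'\subset U$ of $\bar\omega$ such that, for every $p$, any two points of $\mathcal G\cap U'\cap P^{-1}(p)$ are joined by a continuous path in $\mathcal G\cap U\cap P^{-1}(p)$.*

*If $U=V\times V^*$, then every $S_A(p)$ is a retract of $V$, and one can take $U'=U$.*

PROOF. Put $\phi(y):=\gamma(y,p-Ay)$. By (6) its zero set is $S_A(p)$, and by (4)

$$\nabla\phi(y)=A^*\Delta z+\Delta w.\tag{7}$$

Fix $0<c<\kappa(A^*,U)$. Whenever the ends of this chord lie in $U$,
$$\|\Delta z\|\le\|\nabla\phi(y)\|/c,\qquad\|\Delta w\|\le(1+\|A\|/c)\|\nabla\phi(y)\|.$$
By (6) we then have $\sqrt{\phi(y)}\le K\|\nabla\phi(y)\|$, with $K$ independent of $y$ and $p$. If $U$ is the whole space, Proposition 2.3 with $O=V$ gives the retraction.

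In general, (6) provides an open ball $U_1\subset U$ about $\bar\omega$, of radius $r_1$, whose points determine chords with ends in $U$. Apply Proposition 2.3 with
$$O:=\{y:(y,p-Ay)\in U_1\}.$$
Let $U'$ be the open ball about $\bar\omega$ of radius $r'$, where
$$r'\bigl(1+3KC(1+\|A\|)\bigr)<r_1.$$
The segment $(y_\tau,p-Ay_\tau)$, $0\le\tau\le1$, between the two given points lies in $U'$. Hence $\sqrt{\phi(y_\tau)}\le Cr'$, and so $y_\tau\in O_0$. The required path is $\tau\mapsto(\pi(y_\tau),\,p-A\pi(y_\tau))$. □

PROOF OF THEOREM 3.2. Apply Lemmas 3.2 and 3.3 with $U=V\times V^*$, and let $c\uparrow\kappa(A^*)$. □

PROOF OF THEOREM 3.3. We prove the local version. The global one is obtained by taking every neighborhood to be the whole space. Clearly (a) implies (c), with $R=0$.

*(c) implies (b).* Choose an open neighborhood $U$ of $\bar\omega$ with $\kappa(A^*,U)>0$ and $\kappa(A+R,U)>0$. Take $U'$ from Lemma 3.3. Suppose that distinct points $\omega_1,\omega_2\in\mathcal G\cap U'$ have the same image $p$ under $P$.

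Let $E$ be the range of $R$, and define
$$M:=\{\omega\in\mathcal G\cap U:P\omega\in p+E\},\qquad\Xi(y,w):=(A+R)y+w-p.$$
Then $\Xi$ maps $M$ into $E$. Since $\kappa(A+R,U)>0$, it is injective on $M$ and has a Lipschitz inverse there. This is already a contradiction if $E=\{0\}$.

Otherwise, extend the Lipschitz map $P\circ\Xi^{-1}-p$ from $\Xi(M)$ to a Lipschitz map $\chi:E\to E$. The space $E$ is finite dimensional. For each ball $B\subset E$ the area formula gives
$$\int_E\#\bigl(\chi^{-1}(q)\cap B\bigr)\,dq=\int_B|\det\nabla\chi|<\infty.$$
Consequently the set
$$Z_q:=\mathcal G\cap U\cap P^{-1}(p+q)$$
is at most countable for almost every $q\in E$.

Choose such a $q$ of small norm. Lemma 3.2, applied at $\omega_1$ and at $\omega_2$, gives points $\omega_1',\omega_2'\in Z_q$ with $\|\omega_i'-\omega_i\|=O(\|q\|)$. They are distinct and lie in $U'$. By Lemma 3.3 they are joined by a path in $Z_q$. A nonconstant path has uncountable image, which is a contradiction.

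*(b) implies (a).* Let $0<c<\kappa(A^*;\bar\omega)$. Choose an open neighborhood $U$ of $\bar\omega$ such that $c<\kappa(A^*,U)$ and $P$ is injective on $\mathcal G\cap U$. By Lemma 3.2, for each $p$ near $P\bar\omega$ there is a solution within $\|p-P\bar\omega\|/c$ of $\bar y$.

Now let $\omega_0=(y_0,w_0)$ and $\omega_1=(y_1,w_1)$ be points of $\mathcal G$ near $\bar\omega$. Apply Lemma 3.2 at $\omega_0$ with $p=P\omega_1$. By injectivity, the resulting point is $\omega_1$. Thus
$$c\|y_1-y_0\|\le\|P\omega_1-P\omega_0\|.$$
It follows that $(\mathrm{VI}_A)$ is strongly regular at $\bar\omega$ and that
$$\kappa(A;\bar\omega)\ge\kappa(A^*;\bar\omega)>0.$$
Both constants are now positive, so (b) holds with $A$ and $A^*$ interchanged. The same argument gives strong regularity of the adjoint inequality and the reverse inequality between the constants. □

The following consequence is an analogue of the Fredholm alternative.

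COROLLARY 3.1. *Suppose that one of the following holds:*

(i) *$V$ is finite dimensional.*

(ii) *$A=A^*$.*

(iii) *$V$ is a Hilbert space and $A-A^*$ is compact.*

(iv) *$V$ is a Hilbert space, and $\langle(A+R)y,y\rangle\ge\delta\|y\|^2$ for all $y$, with $R$ compact and $\delta>0$.*

*If either $\kappa(A)$ or $\kappa(A^*)$ is positive, then they are equal and both inequalities are well posed. The corresponding local statement holds for strong regularity.*

PROOF. Each hypothesis is symmetric in $A$ and $A^*$. We may therefore assume $\kappa(A^*)>0$ and verify Theorem 3.3(c).

In cases (i)–(iii) put $R:=A^*-A$, so that $\kappa(A+R)>0$. In case (iv), monotonicity of $\partial\theta$ gives $\kappa(A+R)\ge\delta$. In the first two cases $R$ has finite rank. In the last two, approximate $R$ in norm by an operator of finite rank and use (3). The local proof is identical. □

REMARK 3.2. Nirenberg (1974) asked whether a continuous expanding map of a Hilbert space is onto when its range has an interior point. Case (ii) settles this for gradients of continuously differentiable semiconvex functions $k$, without the assumption on the range. Take $\theta=k+\frac\lambda2\|\cdot\|^2$ and $A=-\lambda I$, with $\lambda$ large.

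The equality $\kappa(A)=\kappa(A^*)$ is one instance of a general rule for transposing estimates.

THEOREM 3.4. *Suppose that both inequalities are well posed. Then, for all $g,h\in V^*$,*

$$\sup_{p\in V^*,\,t>0}\frac{\langle g,S_A(p+th)-S_A(p)\rangle}t=\sup_{q\in V^*,\,t>0}\frac{\langle h,S_{A^*}(q+tg)-S_{A^*}(q)\rangle}t.$$

PROOF. Let $\mu$ be the right side, and suppose that the left side is larger. By Proposition 2.1(b), the function $\langle g,S_A(\cdot)\rangle$ has at some $\bar p$ a Fréchet subgradient $\eta\in V$ with $\langle h,\eta\rangle>\mu$.

Since $y=S_A(Ay+w)$ on $\mathcal G$, the functional $(A^*\eta-g,\eta)$ is a Fréchet normal to $\mathcal G$ at the point corresponding to $\bar p$. Apply Theorem 3.1 and reverse the chords. This gives
$$\Delta y_k/t_k\to\eta,\qquad(A^*\Delta y_k+\Delta w_k)/t_k\to g.$$
Let $(y_k,w_k)$ be the initial end of the $k$th chord, and put $q_k:=A^*y_k+w_k$. Since $S_{A^*}$ is Lipschitz,
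$$\frac{S_{A^*}(q_k+t_kg)-S_{A^*}(q_k)}{t_k}\to\eta.$$
Hence $\langle h,\eta\rangle\le\mu$, a contradiction. The opposite inequality follows by symmetry. □

REMARK 3.3. Let $V=H_0^1$ on a bounded domain, let $A$ be coercive, and let $\theta$ be arbitrary. Take $1\le r,s\le\infty$, with conjugate exponents $r',s'$. By Theorem 3.4, the estimates
$$\|S_A(p+h)-S_A(p)\|_{L^r}\le\ell\|h\|_{L^s},\qquad\|S_{A^*}(q+g)-S_{A^*}(q)\|_{L^{s'}}\le\ell\|g\|_{L^{r'}},$$
required for all $p,q$ and all bounded $g,h$, are equivalent. Likewise $S_A$ preserves order if and only if $S_{A^*}$ does. For order-preserving gradient flows, the duality between $L^1$ and $L^\infty$ contractivity is known; see Cipriani and Grillo (2003).

## 4. Applications to problems with variational inequality constraints.

We return to (OPVIC). At a feasible point $(\bar x,\bar y)$, let $\theta$ be the indicator of $\Omega_2$, and put
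$$A:=-\nabla_yF(\bar x,\bar y),\qquad\bar\omega:=(\bar y,F(\bar x,\bar y)).$$
Robinson's strong regularity of the constraint is exactly strong regularity of $(\mathrm{VI}_A)$ at $\bar\omega$.

THEOREM 4.1. *For any closed convex set $\Omega_2\subset R^m$, the following are equivalent.*

(a) *$(\mathrm{VI}_A)$ is strongly regular at $\bar\omega$.*

(b) *$(\mathrm{VI}_{A^\top})$ is strongly regular at $\bar\omega$.*

(c) *No nonzero $\eta$ satisfies $0\in-\nabla_yF(\bar x,\bar y)^\top\eta+D_*N_{\Omega_2}(\bar\omega)(\eta)$.*

*When they hold, the two local solution maps have the same Lipschitz modulus.*

*Suppose in addition that $(\bar x,\bar y)$ solves (OPVIC), and that $f$ is Lipschitz and regular there in the sense of Ye and Ye (1997, Definition 2.4). Then (1) has a solution. Every solution $\eta$ of (1) has the form*

$$\eta=\lim_{k\to\infty}\frac{\tilde S(q_k-t_kb)-\tilde S(q_k)}{t_k}\tag{8}$$

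*for some $b\in\partial_yf(\bar x,\bar y)$, $t_k\downarrow0$ and $q_k\to A^\top\bar y+F(\bar x,\bar y)$. Here $\tilde S$ is the local solution map in (b).*

PROOF. A nonzero $\eta$ as in (c) forces $\kappa(A^\top;\bar\omega)=0$. Conversely, suppose that this constant is zero. Then there are chords with ends tending to $\bar\omega$ such that
$$\|A^\top\Delta y_k+\Delta w_k\|/\|\Delta y_k\|\to0.$$
Any cluster point of $\Delta y_k/\|\Delta y_k\|$ violates (c). So (c) means that $\kappa(A^\top;\bar\omega)>0$. The equivalences and the equality of moduli now follow from Corollary 3.1.

By Theorem 3.1, condition (c) implies (2). Therefore (1) has a solution by Ye and Ye (1997, Theorem 3.2(c)). For any solution $\eta$, Theorem 3.1 gives $b\in\partial_yf(\bar x,\bar y)$ and chords with ends tending to $\bar\omega$ such that
$$\Delta y_k/t_k\to\eta,\qquad(A^\top\Delta y_k+\Delta w_k)/t_k\to-b.$$
Since $\tilde S$ is Lipschitz, this yields (8). □

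Under strong regularity, then, the multiplier in (1) is a limit of difference quotients of solutions of a second variational inequality over the same set.

Next consider the lower level problem of a bilevel program,
$$\text{minimize } g(x,y)\quad\text{subject to }\psi(x,y)\in D.$$
Here $y$ ranges over a reflexive space $Y$, and $D$ is a closed convex subset of a reflexive space $W$. Assume that $g(\bar x,\cdot)$ and $\psi(\bar x,\cdot)$ are twice continuously differentiable, and put
$$L(y,u):=g(\bar x,y)+\langle u,\psi(\bar x,y)\rangle.$$
The perturbed Kuhn–Tucker system is

$$\nabla_yL(y,u)+p_1=0,\qquad u\in N(\psi(\bar x,y)+p_2,D).\tag{9}$$

COROLLARY 4.1. *Let $\bar v=(\bar y,\bar u)$ solve (9) for $p=0$. Suppose that, for some $\ell>0$, any solutions $v,v'$ near $\bar v$ corresponding to small $p,p'$ satisfy*
$$\|v-v'\|\le\ell\|p-p'\|.$$
*Then the Kuhn–Tucker system is strongly regular at $\bar v$. In particular, (9) has exactly one solution near $\bar v$ for every small $p$.*

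PROOF. Take $V=Y\times W^*$ and $\theta(y,u):=\sup_{d\in D}\langle u,d\rangle$. Then (9) reads
$$p\in-\nabla L(v)+\partial\theta(v).$$
The operator $A:=-\nabla^2L(\bar v)$ is self-adjoint. The map $v\mapsto\nabla L(v)+Av$ has arbitrarily small Lipschitz constant on small neighborhoods of $\bar v$. Hence the hypothesis gives $\kappa(A;(\bar v,\nabla L(\bar v)))\ge1/\ell$, and Corollary 3.1(ii) gives strong regularity.

If $\tilde S$ is the local solution map of $(\mathrm{VI}_A)$, the last assertion follows from the contraction principle applied to $v\mapsto\tilde S(p+\nabla L(v)+Av)$. □

No second-order sufficient condition or compactness is assumed in this corollary.

The adjoint estimate also gives an algorithm whose rate depends only on the conditioning of the problem. Write $\operatorname{prox}_{\lambda\theta}(v)$ for the minimizer of $\lambda\theta+\frac12\|\cdot-v\|^2$. For an indicator function this is the projection.

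THEOREM 4.2. *Let $V$ be a Hilbert space, identified with its dual. Let $(\mathrm{VI}_A)$ be well posed, with a $(1/c)$-Lipschitz solution map. Assume that the adjoint inequality is well posed too, which is automatic in the cases of Corollary 3.1. Fix $p\in V$ and $a\ge\max\{\|A\|,c\}$. From any $y^0$, iterate*

$$z_i^k=\operatorname{prox}_{\theta/(ia)}\Bigl(y^k+\frac{p-Ay^k}{ia}\Bigr),\qquad i=1,2,$$

$$y^{k+1}=y^k-\frac1{9a}\Bigl[A^*(z_2^k-z_1^k)+a(y^k+z_1^k-2z_2^k)\Bigr].$$

*Then, with $y^*:=S_A(p)$,*

$$\|y^k-y^*\|\le\frac{12a}c\Bigl(1-\frac{c^2}{144a^2}\Bigr)^{k/2}\|y^0-y^*\|.$$

PROOF. By (7), this is gradient descent with step $1/(9a)$ for $\phi(y)=\gamma(y,p-Ay)$.

Put $v_i:=y+(p-Ay)/(ia)$, so that $z_i=\operatorname{prox}_{\theta/(ia)}(v_i)$ and $w_i=ia(v_i-z_i)$. Both a proximal map and the identity minus that map are nonexpansive. Hence $A^*z_i+w_i$ is Lipschitz in $y$ with constant $a(1+i)(1+1/i)$. Therefore $\nabla\phi$ is $9a$-Lipschitz.

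By Theorem 3.3, $\kappa(A^*)=\kappa(A)\ge c$. So (5) and (7) give
$$a\|s_1\|\le\|\nabla\phi\|+3a\|\Delta z\|\le\frac{4a}c\|\nabla\phi\|,\qquad\phi\le\frac{8a}{c^2}\|\nabla\phi\|^2.$$
As in Polyak (1963), it follows that
$$\phi(y^{k+1})\le\phi(y^k)-\frac{\|\nabla\phi(y^k)\|^2}{18a}\le\Bigl(1-\frac{c^2}{144a^2}\Bigr)\phi(y^k).$$

Finally, $Az_2+w_2=p+(2aI-A)s_2$, so $\|z_2-y^*\|\le3a\|s_2\|/c$. By (5),
$$\|y-y^*\|\le\frac{4a}c\|s_2\|\le\frac{4a}c\sqrt{2\phi(y)/a}.$$
Since $\phi$ and $\nabla\phi$ vanish at $y^*$, we also have $\phi(y^0)\le\frac{9a}2\|y^0-y^*\|^2$. Combining these bounds proves the theorem. □

In finite dimensions, therefore, every well-posed affine variational inequality is solved by this method at a linear rate that depends only on $a/c$, whether or not $A$ is monotone.

We finish with examples showing that the hypotheses cannot simply be dropped.

EXAMPLE 4.1. *The coderivative cannot replace the paratingent derivative in Theorem 4.1(c).* The following is a variant of Kummer's example (Klatte and Kummer 2002, Example BE.4).

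In polar coordinates on $R^2$ let $k:=r^2\cos3\vartheta$. Off the origin its Hessian is bounded, and in complex notation
$$\nabla k=re^{i\vartheta}(2\cos3\vartheta-3i\sin3\vartheta),\qquad\det\nabla^2k=-14\cos^23\vartheta-9\sin^23\vartheta.$$
So $\nabla k$ covers the punctured plane twice. Take $\theta:=k+\frac\lambda2\|\cdot\|^2$, which is convex for large $\lambda$, and $A:=-\lambda I$. Then $A+\partial\theta=\nabla k$, and strong regularity fails at the origin.

On the other hand, $A^\top\eta+D^*\partial\theta(0,0)(\eta)$ is the limiting subdifferential of $\langle\eta,\nabla k\rangle$ at $0$. For $\eta\ne0$, the gradients of this function off the origin are bounded away from zero. Zero is not a Fréchet subgradient at the origin, because the function is positively homogeneous and takes negative values. Thus the coderivative condition holds.

To obtain an example with a set, take $\Omega_2=\operatorname{epi}\theta$, the operator $A\oplus0$, and right-hand sides $(p,-s)$ near $(0,-1)$. The inequality reduces to $p=\nabla k(y)+(s-1)\nabla\theta(y)$. This is a small Lipschitz perturbation of the previous equation. Its solution map is therefore pseudo-Lipschitz, so (2) holds, but it is not single-valued.

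EXAMPLE 4.2. *Local uniqueness without a Lipschitz estimate does not pass to the adjoint.* Let $\theta(y):=y_1^3y_2+\frac\lambda2\|y\|^2$ on the closed unit disc and $+\infty$ elsewhere, with $\lambda$ large. Let $Ay:=(y_2,0)-\lambda y$. Near the origin,
$$Ay+\nabla\theta(y)=\bigl((1+3y_1^2)y_2,\ y_1^3\bigr),\qquad A^\top y+\nabla\theta(y)=\bigl(3y_1^2y_2,\ y_1+y_1^3\bigr).$$
The first map is a local homeomorphism. The second vanishes on the line $y_1=0$.

EXAMPLE 4.3. Let $\theta=0$ and let $A$ be the backward shift on $\ell^2$. Then $\kappa(A^*)=1$, but $A$ is not injective. So the second requirement in Theorem 3.3(b) or (c) is needed.

Nor can $\partial\theta$ be replaced by an arbitrary maximal monotone operator $T$. If $A=T$ is the rotation of $R^2$ through a right angle, then $A+T$ is invertible while $A^\top+T=0$.
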